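# The Curse of Dimensionality for Disassociation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many records are needed before set-valued data can be made $k^m$-anonymous with little loss and without publishing anything false. Suppose that each record holds $\ell$ terms from a domain of $d$ terms. A greedy algorithm loses almost nothing once the number of records is well above $kd^m/\ell$. We prove that this threshold is optimal up to a factor $\ell^{\eta}$, for every $\eta>0$. Below it there are datasets on which every suppression, generalization or disassociation removes or separates 99% of the co-occurring pairs of terms. For $m\ge3$ this holds as soon as $d/\ell$ exceeds a constant, and for $m=2$ as soon as it exceeds a power of $\log\ell$. In particular, for $m\ge3$ a table with $\ell$ attributes over a fixed alphabet can need $\ell^{m-1-\eta}$ rows. By comparison, uniformly random tables need $O(\log\ell)$ rows, and differential privacy estimates all pair supports from about $\sqrt\ell$ rows. The proof also gives, for every $m\ge3$, Ruzsa–Szemerédi hypergraphs with $d^{m-1-\eta}$ induced matchings of linear size, which is the optimal exponent.

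## 1. INTRODUCTION

Long records are hard to anonymize. Consider a pharmacy that wants to publish the purchase histories of its customers. Hardly any two histories are alike, so making each one identical to $k-1$ others erases most of the data. This is the curse of dimensionality for $k$-anonymity [1]. A realistic adversary, however, knows only a few of a customer's purchases.

This observation led to $k^m$-anonymity [19], which asks only that every published combination of at most $m$ terms be shared by $k$ records. It can be enforced by generalizing terms [19], by suppressing them [20], or by *disassociation*, which Terrovitis, Liagouris, Mamoulis and Skiadopoulos introduced in [18]. Disassociation cuts records into subrecords and hides which subrecords belong together. All three transformations are truthful: terms that are published together did occur together. In the experiments of [18], disassociation was far more accurate than generalization and than a differentially private method [9].

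These works leave open whether bounding the adversary's knowledge actually removes the curse. For independent data it does. Take a table with $\ell$ attributes whose cells are independent and uniform over $A$ values. By the Chernoff bound and a union bound, it is $k^m$-anonymous with high probability once it has $O(A^m(k+m\log(A\ell)))$ rows. One might hope that any other table of similar size could be repaired by changing a small fraction of it, since the anonymizer may treat each record separately and choose which terms to sacrifice.

The main contribution of this paper is to show that this hope fails almost as badly as it could. The worst-case number of rows is $kA^m\ell^{m-1}$, up to a factor $\ell^\eta$. The obstruction is a *fragile* table, in which any 1% of the cells of any row include $m$ cells that single out that row. Such a row can be published only in tiny pieces.

In brief, we *(a)* construct fragile tables with an essentially optimal number of rows, *(b)* match the resulting lower bound with a simple algorithm, *(c)* show that randomly reconstructing the disassociated records does not repair the loss, and *(d)* deduce that in the worst case differential privacy needs polynomially fewer records. These are asymptotic worst-case results with large constants, and they do not contradict good behavior on particular datasets.

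## 2. PROBLEM DEFINITION

This section describes the data, the adversary and the releases that we consider. Figure 1 lists the main symbols. Logarithms are in base 2, $[L]=\{1,\dots,L\}$, and $\|\cdot\|$ is the Euclidean norm.

| Symbol | Explanation | Symbol | Explanation |
|---|---|---|---|
| $D$ | Dataset | $n$ | Number of records |
| $d$ | Number of terms | $\ell$ | Record length |
| $s(S)$ | Support of itemset $S$ | $A$ | Alphabet size of a table |
| $k$ | Required support | $m$ | Terms known to the adversary |

**Figure 1: Notation**

**Data.** A dataset $D$ consists of $n$ records, each a set of $\ell$ terms from a domain of size $d$. The support $s(S)$ is the number of records that contain $S$. A *table* with $\ell$ attributes over an alphabet of size $A$ is a special case. Its terms are the (attribute, value) pairs, so $d=A\ell$.

**Attack model.** The adversary knows at most $m$ terms of a record, and we do not know which ones. A collection of sets is *$k^m$-anonymous* if every nonempty set of at most $m$ terms lies either in none of them or in at least $k$ of them. We assume $k,m\ge2$.

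**Anonymity guarantee.** A *release* assigns to each record some pairwise disjoint subsets of it, called its *subrecords*. Our lower bounds use only the following property.

GUARANTEE 1. *A release is* safe *if every nonempty set of at most $m$ terms inside a subrecord has support at least $k$ in $D$.*

A $k^m$-anonymous suppression is safe, with one subrecord per record. So is a $k^m$-anonymous generalization, where the subrecord consists of the terms left ungeneralized.

A disassociation [18] divides the records into clusters. It then divides the terms of each cluster into *record chunks* and a *term chunk*. The projections of the records on each record chunk must be $k^m$-anonymous, while the terms of the term chunk are merely listed. A refining step may add $k^m$-anonymous chunks that are shared between clusters. The projections on record chunks and shared chunks form a safe release, however the clusters and chunks were chosen.

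**Utility.** The *retention* of a release is

$$R=\frac{\sum_{\text{subrecords }B}\binom{|B|}{2}}{n\binom{\ell}{2}} .$$

This is the fraction of the total support of pairs that can be read off the subrecords.

## 3. THE COST OF DISASSOCIATION

Our main result locates the size at which the worst-case retention passes from almost 0 to almost 1.

THEOREM 1. *Fix $m\ge2$ and $\delta,\eta\in(0,1)$. There is a constant $C$ such that the following holds for all sufficiently large $\ell$ and all $k\ge2$. Let $d\ge C\ell$ if $m\ge3$, and let $d\ge\ell(\log\ell)^C$ if $m=2$.*

*(a) If $n\ge 2(k-1)d^m/(\delta\ell)$, then every dataset has a $k^m$-anonymous suppression with $R\ge1-\delta$.*

*(b) If $n\le(k-1)d^m/\ell^{1+\eta}$, then there is a dataset for which every subrecord of every safe release has at most $\delta\ell$ terms. In particular, $R\le\delta$.*

Part (a) is elementary and is proved in Section 4. Part (b) rests on the following notion.

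**Fragility.** A set of attributes *identifies* a row of a table if no other row has the same values on all of them.

DEFINITION 1. *A table with $\ell$ attributes is $(m,\delta)$-fragile if, for every row, every set of more than $\delta\ell$ attributes contains $m$ attributes that identify this row.*

THEOREM 2. *Fix $m\ge2$ and $\delta,\eta\in(0,1)$. There is a constant $C$ such that the following holds for all sufficiently large $\ell$. Let $A$ be an integer, with $A\ge C$ if $m\ge3$ and $A\ge(\log\ell)^C$ if $m=2$. Then there is an $(m,\delta)$-fragile table with $\ell$ attributes, alphabet size $A$, and at least $A^m\ell^{m-1-\eta}$ rows.*

PROOF OF THEOREM 1(b). Apply Theorem 2 with $\eta/2$ in place of $\eta$ and with $A=\lfloor d/\ell\rfloor\ge d/(2\ell)$. For large $\ell$, the table has at least $d^m/\ell^{1+\eta}$ rows. Form $n$ records, using each row at most $k-1$ times.

A subrecord with more than $\delta\ell$ terms would contain $m$ terms of support at most $k-1$, so it cannot occur in a safe release. Every occurrence of a term therefore stays together with at most $\delta\ell-1\le\delta(\ell-1)$ others, and $R\le\delta$. □

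**The idea of the construction.** Rows will be well separated integer vectors $z$ on a sphere in dimension $T$. An attribute will be an integer vector $x$, and its value in row $z$ will be a coarse rounding of $\langle x,z\rangle$ modulo a number of order $T$.

Suppose that $x_1+x_2+x_3=z$. A row $z'$ that agrees with $z$ on these three attributes then has $\langle z,z'\rangle\approx\langle z,z\rangle$, which forces $z'=z$. To make this robust, we need a random decomposition of each $z$ in which the distribution of each single summand does not depend on $z$.

The number of attributes is exponential in the entropy of the summands. Uniformly random summands cost about $\log T$ bits per coordinate, which leaves only $\ell^{O(1/\log\log\ell)}$ rows. Summands with finite means cannot work over the integers, because their means would add up to $z$. We use summands with *infinite mean and finite entropy*. Section 5 carries this out.

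## 4. THE ANONYMIZATION ALGORITHM

The upper bound comes from repeatedly breaking a rare itemset.

```
Algorithm: PEEL
Input  : Dataset D, integers k and m
Output : A k^m-anonymous suppression of D

1  while some S with 1 ≤ |S| ≤ m has current support in [1, k-1] do
2      Choose any term u of S;
3      Delete u from every record that currently contains S;
4  return the resulting records
```

**Correctness of the algorithm.** After an iteration, $S$ has support zero, and it keeps support zero. There are at most $d^m$ nonempty sets of at most $m$ terms. The algorithm thus stops after at most $(k-1)d^m$ deletions, and its output is $k^m$-anonymous. Each deletion destroys at most $\ell-1$ pairs, so

$$R\ge1-\frac{2(k-1)d^m}{n\ell}.$$

This proves Theorem 1(a). For fixed $m$ the running time is polynomial.

**Output in disassociated form.** A variant produces a disassociation in the format of [18]. First set aside $k$ arbitrary records. Then run the loop on the others, but in Line 3 set aside the whole records that contain $S$.

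The records set aside form a cluster that has only a term chunk. The rest form a cluster with a single record chunk. This gives $R\ge1-(k+(k-1)d^m)/n$. For that format, our upper and lower bounds differ by a factor $O(\ell^{1+\eta})$.

## 5. CONSTRUCTION OF FRAGILE TABLES

In this section we prove Theorem 2. We first reduce it to the design of a randomized identification scheme, and then construct such schemes. Throughout, set

$$L=\lceil 2m/\delta\rceil,\qquad \gamma=1/(6L^2),$$

and assume $\ell\ge L$. Distances between distributions are total variation distances.

**From keys to attributes.** Attributes will be labelled by *keys*, which come in $L$ kinds.

DEFINITION 2. *A* scheme *consists of a finite set $Z$, a finite alphabet $\Sigma$ and, for each $j\in[L]$, a countable set of keys, a distribution $\nu_j$ on these keys, and a function $\mathrm{val}_j(\kappa,z)\in\Sigma$ of a key $\kappa$ and an element $z\in Z$. It must satisfy two conditions.*

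*(S1) Each $\nu_j$ gives probability at least $1-\gamma$ to some set of at most $\gamma\lfloor\ell/L\rfloor$ keys.*

*(S2) For every $z\in Z$ there are jointly distributed keys $\kappa_1,\dots,\kappa_L$, where the law of $\kappa_j$ is within distance $\gamma$ of $\nu_j$, with the following property. With probability 1, every $z'\ne z$ satisfies $\mathrm{val}_j(\kappa_j,z')=\mathrm{val}_j(\kappa_j,z)$ for fewer than $m$ indices $j$.*

LEMMA 1. *Given a scheme and an integer $A\ge2L|\Sigma|$, there is an $(m,\delta)$-fragile table with $\ell$ attributes, alphabet size $A$, and at least $|Z|\,(A/(2|\Sigma|))^m$ rows.*

PROOF. Divide the attributes into parts $X_1,\dots,X_L$ of sizes $\lfloor\ell/L\rfloor$ or $\lceil\ell/L\rceil$. For each key $\kappa$ in the set given by (S1), label $\lfloor|X_j|\nu_j(\kappa)\rfloor$ attributes of $X_j$ with $\kappa$. Label the remaining attributes of $X_j$ with arbitrary keys of kind $j$. Rounding loses probability at most $\gamma$ in total. Hence the label of a uniform attribute of $X_j$ has a law within distance $2\gamma$ of $\nu_j$.

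By Bertrand's postulate there is a prime $p$ with $A/(2|\Sigma|)\le p\le A/|\Sigma|$. In particular, $p\ge L$. The rows of the table are the pairs $(z,g)$, where $z\in Z$ and $g$ is a polynomial over $\mathbb F_p$ of degree less than $m$. In row $(z,g)$, an attribute of $X_j$ with label $\kappa$ has the value

$$\big(\mathrm{val}_j(\kappa,z),\ g(j)\big).$$

There are $|Z|p^m$ rows and at most $A$ values.

Fix a row $(z,g)$ and a set $K$ of more than $\delta\ell$ attributes. Draw $\kappa_1,\dots,\kappa_L$ as in (S2). Couple each $\kappa_j$ with a uniform attribute $x_j\in X_j$ so that $x_j$ has label $\kappa_j$ except with probability $3\gamma$. The probability that some label is wrong is at most $3\gamma L=1/(2L)$.

The expected number of indices $j$ with $x_j\in K$ is at least

$$\frac{|K|}{\lceil\ell/L\rceil}\ \ge\ \frac{\delta L}{2}\ \ge\ m .$$

Outcomes with a wrong label contribute at most $1/2$ to this expectation. So with positive probability all labels are right and $m$ of the attributes $x_j$ lie in $K$.

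Let $(z',g')$ agree with $(z,g)$ on these $m$ attributes. Then $z'=z$ by (S2). Also $g'=g$, since the two polynomials agree at $m$ distinct points of $\mathbb F_p$. □

**Sharing over the integers.** The next lemma is a known example from the theory of distributions without a mean [15]; the phenomenon goes back to Simons [17]. We include the verification.

LEMMA 2. *For each $b\in\{0,1\}$ there are jointly distributed integers $Y_1,Y_2,Y_3$ with $Y_1+Y_2+Y_3=b$, such that the law of each $Y_i$ does not depend on $b$ and has entropy 2.*

PROOF. Let $\Pr[G=g]=2^{-g-1}$ for integers $g\ge0$. This variable has entropy 2. For $b=0$ take

$$(2^G,\ 2^G,\ -2^{G+1}).$$

For $b=1$ use an independent fair coin to choose between

$$(1,\ 2^{G+1},\ -2^{G+1})\quad\text{and}\quad(2^{G+1},\ 1,\ -2^{G+1}).$$

When $b=1$, each of the first two coordinates equals 1 with probability $1/2$. For $g\ge1$ it equals $2^g$ with probability $\frac12\cdot2^{-g}$. This is the law of $2^G$. The third coordinate is the same in both cases. □

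We call $Y_1,Y_2,Y_3$ the *shares* of $b$. Sharing whole rows in this way would lose a constant factor in the exponent. We therefore share the rows modulo a large prime, using a polynomial ramp scheme [8], and apply Lemma 2 only to the carries.

LEMMA 3. *Let $m\ge3$, let $h=2(m-1)^2\binom Lm$, and let $q>L$ be prime. There are distributions $\mu_1,\dots,\mu_L$ on countable sets, each of entropy at most $\log q+h$, and functions $f_{J,j}$ with values in $\mathbb Z^{m-1}$, one for each $m$-set $J\subseteq[L]$ and each $j\in J$, with the following property. For every $a\in\{0,\dots,q-1\}^{m-1}$ there are jointly distributed $\xi_1,\dots,\xi_L$ such that $\xi_j$ has law $\mu_j$ and*

$$\sum_{j\in J}f_{J,j}(\xi_j)=a\qquad\text{for every }m\text{-set }J .$$

PROOF. Think of the indices $j$ as parties. Choose $\rho$ uniformly in $\mathbb F_q$, and give party $j$ the element

$$v_j=\rho+a_1j+a_2j^2+\dots+a_{m-1}j^{m-1}\in\mathbb F_q .$$

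Fix an $m$-set $J$ and an index $i\in[m-1]$. By interpolation there are coefficients $\alpha_{J,i,j}$, not depending on $a$ or $\rho$, with $a_i=\sum_{j\in J}\alpha_{J,i,j}v_j$ in $\mathbb F_q$. Let $e_{J,i,j}\in\{0,\dots,q-1\}$ represent $\alpha_{J,i,j}v_j$. Over the integers,

$$\sum_{j\in J}e_{J,i,j}=a_i+q\,c_{J,i}\qquad\text{for some } c_{J,i}\in\{0,\dots,m-1\}.$$

Write the carry $c_{J,i}$ as a sum of $m-1$ bits, with the ones first. Share each bit by Lemma 2 among the three smallest members of $J$, using fresh randomness for every bit. Do this for all $J$ and $i$.

Let $\xi_j$ consist of $v_j$ and the list of shares received by party $j$. Define the $i$-th coordinate of $f_{J,j}(\xi_j)$ to be $e_{J,i,j}$ minus $q$ times the sum of the shares that party $j$ received for $(J,i)$. Summing over $j\in J$ gives $a_i$.

It remains to find the law of $\xi_j$. Fixing $a$ and $\rho$ fixes all the bits. Party $j$ receives at most one share of each bit, different bits are shared independently, and the law of a single share does not depend on the bit. So the conditional law of its list of shares depends on neither $a$ nor $\rho$.

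Moreover, $v_j$ is uniform for every $a$. Thus the law $\mu_j$ of $\xi_j$ does not depend on $a$. At most $(m-1)^2\binom Lm$ shares are received, so its entropy is at most $\log q+h$. □

The overhead $h$ does not depend on $q$. This is what will give the optimal exponent.

**Three or more known terms.** We now apply Lemma 3 to many coordinates at once.

LEMMA 4. *Let $m\ge3$. For all sufficiently large $\ell$ there is a scheme with $|Z|\ge\ell^{m-1-\eta/2}$, whose alphabet depends only on $m$, $\delta$ and $\eta$.*

PROOF. Fix a prime $q>L$ so large that

$$(m-1)\,\frac{\log q-\log6}{\log q+h+1}>m-1-\frac\eta2 . \tag{1}$$

Let $t$ be the largest integer with $2^{t(\log q+h+1)}\le\gamma\lfloor\ell/L\rfloor$, and put $T=(m-1)t$.

*The set $Z$.* The squared norm takes at most $Tq^2$ values on $\{0,\dots,q-1\}^T$. So some sphere centered at the origin contains at least $q^T/(Tq^2)$ of these points. The number of integer vectors $e$ with $\|e\|^2\le T$ is at most

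$$\sum_{e\in\mathbb Z^T}2^{T-\|e\|^2}\le 2^T\Big(\sum_{r\in\mathbb Z}2^{-|r|}\Big)^T=6^T .$$

Choosing points of the sphere greedily, we obtain a set $Z$ of at least $(q/6)^T/(Tq^2)$ vectors of equal norm such that

$$T<\|z-z'\|^2<Tq^2\qquad\text{for all distinct }z,z'\in Z. \tag{2}$$

By (1), $|Z|\ge\ell^{m-1-\eta/2}$ for large $\ell$.

*The keys.* Let $\nu_j=\mu_j^{\otimes t}$. The distribution $\mu_j$ does not depend on $t$, and its entropy is at most $\log q+h$. By the weak law of large numbers, the sequences of probability at least $2^{-t(\log q+h+1)}$ have total probability tending to 1. There are at most $2^{t(\log q+h+1)}$ of them. So (S1) holds for large $\ell$.

*The values.* Let $\kappa$ be a key of kind $j$ and let $J$ be an $m$-set containing $j$. Apply $f_{J,j}$ to each of the $t$ entries of $\kappa$, and concatenate the results into $F_{J,j}(\kappa)\in\mathbb Z^T$.

Divide $\mathbb R/\mathbb Z$ into $W=2mq^2$ equal half-open arcs. The value $\mathrm{val}_j(\kappa,z)$ lists, for every $m$-set $J$ containing $j$, the arc that contains

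$$\frac{\langle F_{J,j}(\kappa),z\rangle}{Tq^2}\pmod 1 .$$

The alphabet has $W^{\binom{L-1}{m-1}}$ symbols, a number that does not depend on $\ell$.

*Identification.* Fix $z\in Z$ and cut it into $t$ blocks of length $m-1$. Apply Lemma 3 independently to each block. This produces keys $\kappa_1,\dots,\kappa_L$ with laws exactly $\nu_1,\dots,\nu_L$, such that $\sum_{j\in J}F_{J,j}(\kappa_j)=z$ for every $m$-set $J$.

Suppose that some $z'\ne z$ has $\mathrm{val}_j(\kappa_j,z')=\mathrm{val}_j(\kappa_j,z)$ for all $j$ in an $m$-set $J$. Since $\|z\|=\|z'\|$,

$$\sum_{j\in J}\frac{\langle F_{J,j}(\kappa_j),\,z-z'\rangle}{Tq^2}=\frac{\langle z,z-z'\rangle}{Tq^2}=\frac{\|z-z'\|^2}{2Tq^2}.$$

Each summand on the left is within $1/W$ of an integer. The sum is therefore within $m/W=1/(2q^2)$ of an integer. By (2), the right side lies strictly between $1/(2q^2)$ and $1/2$. This contradiction proves (S2). □

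**Two known terms.** Lemma 2 needs three parties. For $m=2$ we use a larger alphabet instead, in a variant of the classical constructions of [2, 7, 16].

LEMMA 5. *Let $m=2$. For all sufficiently large $\ell$ there is a scheme with $|Z|\ge\ell^{1-\eta/2}$ and $|\Sigma|\le(\log\ell)^{O(1)}$.*

PROOF. Fix a positive integer $c$ with $c/(c+2)>1-\eta/2$. Let $t$ be the largest integer with $t^{(c+2)t}\le\gamma\lfloor\ell/L\rfloor$. Put $q=t^c$ and $Q=qt^2$. Then $t\le\log\ell$ and $Q^t=\ell^{1-o(1)}$, so $Z=[q]^t$ has the required size.

The keys of each kind are the points of $[2Q]^t$, and $\nu_j$ is uniform on $[Q]^t$. This gives (S1). Set

$$\mathrm{val}_j(\kappa,z)=\big(\langle\kappa,z\rangle,\ \|z\|^2\big).$$

This function takes at most $2q^4t^4$ values.

Given $z$, choose $x$ uniformly in $[Q]^t$ and let $\kappa_j=x+jz$. For large $t$ this is a key, and its law is within distance $tLq/Q=L/t\le\gamma$ of $\nu_j$.

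Suppose that $z'$ has the same values as $z$ at two different indices. Subtracting gives $\langle z,z'\rangle=\|z\|^2$. Since also $\|z'\|=\|z\|$, we get $z'=z$. This is (S2). □

PROOF OF THEOREM 2. Apply Lemma 1 to the scheme of Lemma 4 or Lemma 5. Choose $C$ so that the hypothesis on $A$ implies $A\ge2L|\Sigma|$. The table has at least $A^m\ell^{m-1-\eta/2}/(2|\Sigma|)^m$ rows, and $(2|\Sigma|)^m\le\ell^{\eta/2}$ for large $\ell$. □

**Induced matchings.** Theorem 2 has a purely combinatorial consequence. A matching in a hypergraph is *induced* if the vertices that it covers contain no other edge.

COROLLARY 1. *For every $m\ge3$ and $\eta\in(0,1)$ there is $c>0$ with the following property. For all sufficiently large $d$, some $m$-uniform hypergraph on $d$ vertices is the edge-disjoint union of at least $d^{m-1-\eta}$ induced matchings, each with at least $cd$ edges.*

PROOF. Apply Theorem 2 with $\delta=1/2$, with $\eta/2$, with a constant $A$, and with $\ell=\lfloor d/A\rfloor$. The vertices are the terms, together with some isolated vertices.

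In each row, repeatedly remove $m$ terms that identify the row, as long as more than $\ell/2$ terms remain. The removed sets form a matching with at least $\ell/(2m)$ edges. An edge chosen for one row is contained in no other row. So the matchings are edge-disjoint, and each is induced in their union. □

The exponent is optimal, because there are fewer than $d^m$ edges in total.

## 6. INFORMATION LOSS

Retention counts only the pairs that are visible inside subrecords. An analyst may also recombine the subrecords at random, as proposed in [18], and this restores the supports of independent terms. We show that correlated terms can still be lost.

We consider disassociations without the refining step, whose clusters have at least $k$ records. To *reconstruct* a cluster $P$, assign the $|P|$ projections on each chunk, empty ones included, to $|P|$ new records. Use an independent uniform permutation for each chunk. Each term of the term chunk is treated as a chunk of its own, so the analyst is even given its true count.

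Write $\hat s$ for supports in the reconstruction and $s_P$ for true supports in $P$. If $u$ and $v$ lie in different chunks, then $P$ contributes $s_P(u)s_P(v)/|P|$ to $\mathbb E\,\hat s(\{u,v\})$. We call $\{u,v\}$ an *exact rule* if every record that contains $u$ also contains $v$.

THEOREM 3. *Fix $m\ge2$ and $\delta,\eta\in(0,1)$. For all sufficiently large even $\ell$ there are a dataset with $n\ge\ell^{m-1-\eta}$ records and a family $\mathcal F$ of exact rules such that, for every $k\ge2$ and every disassociation as above,*

$$\sum_{S\in\mathcal F}\mathbb E\,\hat s(S)\le\Big(\frac1k+\delta\Big)\sum_{S\in\mathcal F}s(S).$$

*The dataset has $d\le B\ell$ terms, and the average support in $\mathcal F$ is at least $n/B$. Here $B=O(1)$ if $m\ge3$, and $B=(\log\ell)^{O(1)}$ if $m=2$.*

PROOF. Choose $\beta>0$ with $\beta+\sqrt{2\beta}\le\delta$. Use Theorem 2, with $\eta/2$ and the smallest permitted $A$, to obtain an $(m,\beta)$-fragile table on a set $X$ of $\ell_0=\ell/2$ attributes.

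By Friedman's theorem [12], for fixed even $\Delta\ge4$ and all large $\ell_0$ there is a $\Delta$-regular graph on $X$ whose nontrivial eigenvalues have absolute value at most $2\sqrt{\Delta-1}+1$. Fix $\Delta$ so that this bound is at most $\sqrt\beta\,\Delta$. Write $N(x)$ for the set of neighbors of $x$.

For each $x\in X$, add a *summary* attribute whose value lists the values of the attributes in $N(x)$. Let $\mathcal F$ pair each summary term with each of the $\Delta$ original terms that it lists. These pairs are exact rules, and every record contains exactly $\Delta\ell_0$ of them. Hence $\sum_{\mathcal F}s(S)=n\Delta\ell_0$. Since $|\mathcal F|=\Delta\ell_0A^\Delta$, we may take $B=A^\Delta$.

Consider a rule with summary term $u$ and original term $v$. A cluster $P$ contributes $s_P(u)$ to its expected support if $u$ and $v$ share a chunk, and $s_P(u)s_P(v)/|P|$ otherwise. Therefore

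$$\sum_{S\in\mathcal F}\mathbb E\,\hat s(S)\le\sum_P\sum_{r\in P}\ \sum_{\substack{\{u,v\}\in\mathcal F\\ u,v\in r}}\Big(\mathbf 1[u,v\text{ share a chunk of }P]+\frac{s_P(v)}{|P|}\Big).$$

We bound the two parts of the inner sum for a fixed record $r\in P$.

*The first part.* The chunks divide the original terms of $r$, and hence $X$, into sets $X_1,X_2,\dots$. By fragility, $|X_i|\le\beta\ell_0$ for every $i$. The eigenvalue bound gives

$$\sum_{x\in X}\Big(\frac{|N(x)\cap X_i|}{\Delta}\Big)^2\le\frac{|X_i|^2}{\ell_0}+\beta|X_i|\le2\beta|X_i| .$$

Each summary term lies in only one chunk. So the indicators add up to at most $\sum_x\max_i|N(x)\cap X_i|$. Summing the last display over $i$ and applying the Cauchy–Schwarz inequality bounds this by $\Delta\ell_0\sqrt{2\beta}$.

*The second part.* By fragility, two different rows agree on at most $\beta\ell_0$ original attributes. Each original term of $r$ lies in $\Delta$ of the rules contained in $r$. So the fractions add up to at most

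$$\frac{\Delta}{|P|}\big(\ell_0+(|P|-1)\beta\ell_0\big)\le\Delta\ell_0\Big(\frac1k+\beta\Big).$$

Adding the two bounds and summing over all $n$ records proves the theorem. □

The error in Theorem 3 is a bias, so averaging many reconstructions does not remove it. We make no claim about estimators that model the anonymizer and try to correct this bias.

## 7. COMPARISON WITH OTHER GUARANTEES

We now compare $k^m$-anonymity with the two guarantees whose cost it is meant to avoid.

### 7.1 Full $k$-anonymity

The constant alphabet in Theorem 2 is large. At the price of a smaller exponent it can be replaced by any fixed alphabet, including a binary one.

COROLLARY 2. *Fix an even $m\ge6$, an integer $b\ge2$, and $\delta,\eta\in(0,1)$. For arbitrarily large $\ell$ there is an $(m,1/b+\delta)$-fragile table with $\ell$ attributes, alphabet size $b$, and at least $\ell^{m/2-1-\eta}$ rows.*

PROOF. By Theorem 2, applied with $\eta/2$, there is an $(m/2,\delta)$-fragile table over a constant alphabet $\Sigma$. Replace each attribute $x$ by attributes $(x,y)$, one for each function $y:\Sigma\to\mathbb Z_b$. A row with value $a$ on $x$ gets the value $y(a)$ on $(x,y)$. The number of attributes grows only by a constant factor.

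Fix a row, and an attribute $x$ on which it has the value $a$. Group the functions $y$ into orbits under the operation of adding 1 at every argument other than $a$. Each orbit has $b$ members, and two different members agree only at $a$. Hence any row that agrees with ours on two attributes $(x,y)$, $(x,y')$ from one orbit has the value $a$ on $x$.

Let $K$ contain more than a fraction $1/b+\delta$ of the new attributes. For more than a fraction $\delta$ of the old attributes $x$, the set $K$ contains more than a fraction $1/b$ of the attributes $(x,y)$. For each such $x$ it therefore contains two from one orbit.

Some $m/2$ of these old attributes identify the row in the old table. The corresponding $m$ members of $K$ identify it in the new one. □

Take an even number $N$ of rows of this table, with $k-1$ copies of each. Every $k^m$-anonymous suppression keeps at most a fraction $1/b+\delta$ of the cells.

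Now pair the $N$ rows at random, and keep the cells on which paired rows agree. Each published record then appears at least $2(k-1)\ge k$ times, so the result is $k$-anonymous. By convexity, the expected fraction of cells kept is at least $1/b-1/N$. On these datasets, bounding the adversary's knowledge gains almost nothing.

### 7.2 Differential privacy

Let $\mathcal Q$ be a family of counting queries on a finite universe $U$ of records, and let $\varepsilon,\delta_0\in(0,1)$. The private multiplicative weights mechanism [13, 14] is $(\varepsilon,\delta_0)$-differentially private. With probability at least $0.99$ it answers every query in $\mathcal Q$ with additive error

$$O\Big(\big(n\sqrt{\log|U|}\,\log|\mathcal Q|\,\log(2/\delta_0)/\varepsilon\big)^{1/2}\Big).$$

For pair supports, $|U|\le2^d$ and $|\mathcal Q|\le d^2$. Fix $\varepsilon$, let $\delta_0=n^{-2}$, and consider the datasets of Theorem 3 with $\eta<1/2$. Every pair support is then estimated within $n\ell^{-\Omega(1)}$. The total error on $\mathcal F$ is thus an $o(1)$ fraction of the total support of $\mathcal F$.

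For the best reconstructed disassociation, the expected fraction is at least $1-1/k-\delta$. So already for $m=2$, the ranking observed in the experiments of [18] is reversed in the worst case. This comparison concerns accuracy only, since the private mechanism may take time exponential in $d$.

## 8. RELATED WORK

Aggarwal [1] showed that $k$-anonymity deteriorates in high dimension. Models with bounded background knowledge were proposed for set-valued data in [19, 20], and disassociation in [18]. Later work on disassociation exposed privacy weaknesses, such as the cover problem [6] and semantic attacks [4], and proposed repairs [5]. Our question is different: how much must *every* algorithm lose? The benchmark that we know for this question comes from random data and codes, which give obstructions with about $k(d/\ell)^m$ records. Theorem 1 multiplies this by $\ell^{m-1-\eta}$.

**Ruzsa–Szemerédi graphs.** Graphs that split into large induced matchings originate in [16], which builds on Behrend's sphere construction [7]. Alon, Moitra and Sudakov [2] obtained nearly complete graphs with matchings of size $d^{1-o(1)}$. Alon and Shraibman [3] derived dense graphs and hypergraphs of this type from communication protocols. Lemma 5 belongs to this tradition, and we claim little novelty for it.

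Matchings of *linear* size are much harder to obtain [11]. The best construction that we know for graphs, due to Fischer et al. [10], gives $d^{\Omega(1/\log\log d)}$ of them. Our test by rounded inner products is taken from that construction. What is new is the use of heavy-tailed shares to remove its loss of $\log\log d$ in the exponent, and their combination with a ramp scheme. This combination gives both the optimal exponent and an arbitrarily small $\delta$. We know of no earlier construction with polynomially many induced matchings of linear size for any fixed uniformity.

**Sums with fixed marginals.** Simons [17] showed that the expectation of a sum of two random variables, when it exists, is determined by their marginal laws, and that this fails for three. Puccetti, Rigo, Wang and Wang [15] studied marginals that admit several different constant sums. Lemma 2 is their kind of example, and Simons's theorem explains why our method starts at $m=3$.

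## 9. CONCLUSIONS

We determined the worst-case number of records needed for truthful $k^m$-anonymization to be $kd^m/\ell$, up to a factor $\ell^\eta$. Above this threshold a greedy suppression keeps almost everything. Below it, no choice of suppressed terms, generalizations, clusters or chunks can guarantee to keep more than a small fraction of the associations.

Two gaps remain. For the specific format of [18], the threshold is determined only up to a factor $O(\ell^{1+\eta})$. For $m=2$ we require $d/\ell$ to be at least polylogarithmic. By the proof of Corollary 1, removing this requirement would give graphs with $d^{1-\eta}$ induced matchings of linear size, and to our knowledge their existence is open.

## REFERENCES

[1] C. C. Aggarwal. On $k$-anonymity and the curse of dimensionality. In *VLDB*, 2005.

[2] N. Alon, A. Moitra, and B. Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. In *STOC*, 2012.

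[3] N. Alon and A. Shraibman. Number on the forehead protocols yielding dense Ruzsa–Szemerédi graphs and hypergraphs. *Acta Mathematica Hungarica*, 2020.

[4] A. AlShuhail and J. Shao. Semantic attack on disassociated transactions. In *ICISSP*, 2022.

[5] N. Awad, B. Al Bouna, J.-F. Couchot, and L. Philippe. Safe disassociation of set-valued datasets. arXiv:1904.03112, 2019.

[6] S. Barakat, B. Al Bouna, M. Nassar, and C. Guyeux. On the evaluation of the privacy breach in disassociated set-valued datasets. arXiv:1611.08417, 2016.

[7] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences*, 32, 1946.

[8] G. R. Blakley and C. Meadows. Security of ramp schemes. In *CRYPTO*, 1984.

[9] R. Chen, N. Mohammed, B. C. M. Fung, B. C. Desai, and L. Xiong. Publishing set-valued data via differential privacy. *PVLDB*, 4(11), 2011.

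[10] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, and A. Samorodnitsky. Monotonicity testing over general poset domains. In *STOC*, 2002.

[11] J. Fox, H. Huang, and B. Sudakov. On graphs decomposable into induced matchings of linear sizes. *Bulletin of the London Mathematical Society*, 49, 2017.

[12] J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Memoirs of the AMS*, 195, 2008.

[13] M. Hardt, K. Ligett, and F. McSherry. A simple and practical algorithm for differentially private data release. In *NIPS*, 2012.

[14] M. Hardt and G. N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In *FOCS*, 2010.

[15] G. Puccetti, P. Rigo, B. Wang, and R. Wang. Centers of probability measures without the mean. *Journal of Theoretical Probability*, 32, 2019.

[16] I. Z. Ruzsa and E. Szemerédi. Triple systems with no six points carrying three triangles. In *Combinatorics (Keszthely, 1976)*, 1978.

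[17] G. Simons. An unexpected expectation. *Annals of Probability*, 5, 1977.

[18] M. Terrovitis, J. Liagouris, N. Mamoulis, and S. Skiadopoulos. Privacy preservation by disassociation. *PVLDB*, 5(10), 2012. arXiv:1207.0135.

[19] M. Terrovitis, N. Mamoulis, and P. Kalnis. Privacy-preserving anonymization of set-valued data. *PVLDB*, 1(1), 2008.

[20] Y. Xu, K. Wang, A. W.-C. Fu, and P. S. Yu. Anonymizing transaction databases for publication. In *KDD*, 2008.
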